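# A Reverse Martingale in the Number of Tests for the Benjamini–Hochberg Procedure under Nonincreasing *p*-Value Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Benjamini–Hochberg procedure has the same false discovery rate on a family of hypotheses as on a uniformly random subfamily, provided that the null *p*-values are uniform and independent of the rest. We show that a martingale lies behind this fact when the joint density of the *p*-values is nonincreasing in each coordinate. The rejection sets of random subfamilies of all sizes can then be coupled so that they are nested and their false discovery proportions form a reverse martingale. Hence, in the independent two-group model with a concave alternative distribution function $G$, each additional test increases the numbers of true and false discoveries stochastically and decreases the false discovery proportion in convex order. For smooth, strictly concave $G$, the expected power in that model is nonincreasing in the number of tests, at all levels and null proportions, if and only if $t/G(t)$ is concave. Under the same concavity, the usual asymptotic power formula is a lower bound for every number of tests, also when the proportion of nulls is fixed exactly.

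**Keywords:** multiple hypothesis testing; Benjamini–Hochberg procedure; reverse martingale; convex order; statistical power

## 1. Introduction

A study that screens genes, variants or voxels may involve a hundred hypotheses or a million. In either case the usual analysis is the Benjamini–Hochberg (BH) procedure [1]. Its false discovery rate (FDR) is exactly $\gamma\alpha$ for independent *p*-values with uniform nulls, where $\alpha$ is the level and $\gamma$ is the proportion of nulls [2]. This value does not depend on the number of tests $m$. The power does, and so does the distribution of the false discovery proportion (FDP), of which the FDR is the mean.

Sample sizes are commonly chosen from the limit of the power as $m\to\infty$ [3,4]. Palejev and Savov [5] asked how far this limit can be trusted at a given $m$, and gave exponential bounds on deviations from it. They also reported an unexplained pattern in their simulations: with all other parameters fixed, the expected power goes down for most values of $m$. A deviation bound does not give the sign of such an effect. The pattern leads to a more basic question. Are the outcomes of the procedure for different numbers of tests ordered in some exact sense?

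For a given data set they are not, because one extra *p*-value can create or destroy many rejections. We prove that their distributions are. Suppose that the joint density of the *p*-values is nonincreasing in each coordinate, which we call condition **(D)**, and that each null *p*-value is uniform and independent of the others. Theorem 1 couples the BH rejection sets of uniformly random subfamilies of all sizes so that

- the rejection sets grow with the size of the subfamily, and
- the FDP is a reverse martingale in that size.

The identity $\mathrm{FDR}=\gamma\alpha$ says only that this martingale has constant mean. The martingale itself orders every convex function of the FDP, including its variance and its moment generating function. The nesting orders every increasing function of the rejection set, including the power of the Simes test [6]. Theorem 2 gives the same structure, over all $m\geq1$, for the two-group model with a concave alternative distribution function $G$.

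We then return to the observation of [5], for independent *p*-values. If $G$ is concave and $t/G(t)$ is strictly increasing and concave, the expected power in the two-group model is nonincreasing at every $m$ (Theorem 3). This covers, at every level, two-sided $z$-tests whose effects come from a scale mixture of centred normal laws. Among smooth, strictly concave $G$, concavity of $t/G(t)$ is also necessary for this to hold at all levels and null proportions (Corollary 2). In [5] the proportion of nulls is fixed exactly. For that model Theorem 4 gives conditions under which the expected power is at least its limit for every $m$, and is strictly decreasing for large $m$. These conditions hold in the example simulated there. Monotonicity at *every* $m$ with an exactly fixed proportion is not proved here.

## 2. Main Results and Their Proofs

### 2.1. Some Preliminary Notation

Fix $\alpha\in(0,1)$. Let $X_1,\dots,X_m$ be *p*-values and write $[m]=\{1,\dots,m\}$. Applied to a subfamily $I\subseteq[m]$ of size $n\ge1$, the BH procedure rejects the set

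$$\mathcal R(I)=\{i\in I: X_i\le \alpha R(I)/n\},\qquad R(I)=\max\{0\le k\le n:\ \#\{i\in I:X_i\le \alpha k/n\}\ge k\}. \tag{1}$$

This set has $R(I)$ elements. A set of $m_0$ indices is designated as *null*. Throughout, each null $X_i$ is uniform on $(0,1)$ and independent of the vector of all other *p*-values.

For a family of size $n$, we write $V_n$ and $S_n$ for the numbers of rejected null and non-null hypotheses, and

$$R_n=V_n+S_n,\qquad T_n=\alpha R_n/n,\qquad Q_n=V_n/R_n .$$

Thus $T_n$ is the threshold and $Q_n$ is the FDP. Every ratio that has $R_n$, $T_n$ or a function of $T_n$ in its denominator is set to $0$ when $R_n=0$.

Two models have a special role. In both, $\gamma\in(0,1)$, the *p*-values are independent given the labels, and the non-null ones have distribution function (c.d.f.) $G$ with $G(\alpha)>0$.

- In the **fixed model**, used in [5], exactly $\gamma m$ hypotheses are null. Here $\gamma$ is rational and $m$ runs over the values for which $\gamma m$ is an integer.
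- In the **two-group model**, each hypothesis is null independently with probability $\gamma$.

In both models the expected power is $\Pi_m=\mathbb E S_m/((1-\gamma)m)$.

An adapted sequence $(M_n)$ is a *reverse martingale* for decreasing $\sigma$-fields $(\mathcal F_n)$ if $\mathbb E[M_{n-1}\mid\mathcal F_n]=M_n$. It is a *reverse submartingale* if $\ge$ holds instead. For the Markov chains below, $\mathcal F_n$ is generated by the states with index at least $n$.

### 2.2. General Identities for the Rejection Sets

The identities (2), (3) and (5)–(12) below are deterministic. Let $m\ge2$, let $x\in(0,1)^m$ have distinct coordinates, and put

$$t_k=\frac{\alpha k}{m},\qquad u_k=\frac{\alpha k}{m-1}.$$

These are the critical values for $m$ and for $m-1$ tests. For $B\subseteq[m]$, let $\chi_B(r)$ be the indicator that $x_i\le r$ for all $i\in B$, with $\chi_\emptyset=1$ and $\chi_i=\chi_{\{i\}}$. For $K\subseteq[m]$ with $|K|=k$, let $N_K$ be the indicator that the $l$-th smallest coordinate outside $K$ exceeds $t_{k+l}$ for every $l\le m-k$. Then

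$$\mathbb I\{\mathcal R([m])=K\}=N_K\,\chi_K(t_k). \tag{2}$$

If the coordinates in a set $A$ are replaced by zeros, the procedure rejects exactly one set, and that set contains $A$. Therefore

$$\sum_{K\supseteq A}N_K\,\chi_{K\setminus A}(t_{|K|})=1\qquad\text{for every }A\subseteq[m]. \tag{3}$$

We record a known consequence; compare [7, Theorem 2.1] and [8]. Suppose the $X_i$ are independent, $A\neq\emptyset$, and the c.d.f.s $G_i$, $i\in A$, are positive on $(0,\alpha]$. Integrating out $X_A$ in (2) and using (3) gives

$$\mathbb E\,\frac{\mathbb I\{A\subseteq\mathcal R([m])\}}{\prod_{i\in A}G_i(T_m)}=1. \tag{4}$$

This holds trivially for $m=1$ as well.

Next we encode the procedure for $m-1$ tests. For $j\ge 0$, define numbers $\beta_{j,B}$, each depending only on $x_B$, by $\beta_{j,\emptyset}=1$ and the recursion

$$\sum_{B\subseteq D}\beta_{j,B}\,\chi_{D\setminus B}(u_{j+|D|})=0\qquad (D\ne\emptyset). \tag{5}$$

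Set

$$W_{j,D}(r)=\sum_{B\subseteq D}\beta_{j,B}\,\chi_{D\setminus B}(r),\qquad r\ge0 . \tag{6}$$

Finally, with $y_{(1)}\le\dots\le y_{(d)}$ denoting the ordered coordinates of $y$, let

$$\mathcal P_{j,d}(r)=\{y\in(0,r]^d:\ y_{(l)}>u_{j+l}\ \text{ for } l=1,\dots,d\}.$$

For $d=0$ this is a single point, of volume $1$.

**Lemma 1.** *We have $W_{j,\emptyset}=1$. For $|D|=d\ge1$,*

$$W_{j,D}(r)=\sum_{i\in D}\big(\chi_i(r)-\chi_i(u_{j+d})\big)\,W_{j,D\setminus\{i\}}(x_i). \tag{7}$$

*For $|D|=d\ge0$ and $r\ge u_{j+d}$,*

$$W_{j,D}(r)=\mathbb I\{x_D\in\mathcal P_{j,d}(r)\}. \tag{8}$$

*For $A\subseteq K$ and every $r\ge0$,*

$$\sum_{J:\,A\subseteq J\subseteq K}\chi_{J\setminus A}(u_{|J|})\,W_{|J|,K\setminus J}(r)=\chi_{K\setminus A}(r). \tag{9}$$

**Remark 1.** By (8), $W_{j,D}(r)$ is a non-crossing indicator for large $r$. For $r<u_{j+d}$ it can be negative. It is a pathwise version of the Appell and Abel–Gontcharoff polynomials used for order statistics in [9].

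**Proof of Lemma 1.** By (6), $W_{j,D}$ is a right-continuous step function. It jumps only at the points $x_i$, $i\in D$, and its jump at $x_i$ is $W_{j,D\setminus\{i\}}(x_i)$. By (5) it vanishes at $u_{j+d}$ when $d\geq1$. This proves (7).

We prove (8) by induction on $d$. For $r\ge u_{j+d}$, only indices with $u_{j+d}<x_i\le r$ contribute to (7). Such an index contributes $\mathbb I\{x_{D\setminus\{i\}}\in\mathcal P_{j,d-1}(x_i)\}$. This can be nonzero only if $x_i$ is the largest coordinate of $x_D$, and (8) follows.

We prove (9) by induction on $|K\setminus A|$, the case $K=A$ being trivial. Both sides are step functions that jump only at $x_i$, $i\in K\setminus A$. The jump of the left side at $x_i$ is the left side of (9) for the pair $A\subseteq K\setminus\{i\}$, evaluated at $x_i$. By induction it equals $\chi_{K\setminus(A\cup\{i\})}(x_i)$, which is the jump of the right side. The two sides agree at $r=u_{|K|}$, where only the term $J=K$ survives. Hence they agree everywhere. $\square$

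For $J\subseteq K\subseteq[m]$ write $j=|J|$, $k=|K|$ and $D=K\setminus J$. Define

$$\kappa_{K,J}=\frac1m\Big[(m-k)\,W_{j,D}(t_k)+\sum_{i\in D}\chi_i(t_k)\,W_{j,D\setminus\{i\}}(t_k)\Big]. \tag{10}$$

This is a bounded function of $x_D$ alone.

**Proposition 1.** *For every $J\subseteq[m]$,*

$$\chi_J(u_j)\sum_{K\supseteq J}N_K\,\kappa_{K,J}=\frac1m\sum_{i=1}^m\mathbb I\{\mathcal R([m]\setminus\{i\})=J\}. \tag{11}$$

*For every $A\subseteq K\subseteq[m]$,*

$$\sum_{J:\,A\subseteq J\subseteq K}\chi_{J\setminus A}(u_{|J|})\,\kappa_{K,J}=\Big(1-\frac{|A|}{m}\Big)\chi_{K\setminus A}(t_k). \tag{12}$$

**Proof.** Insert (6) in (10). The term indexed by $B\subseteq D$ occurs with multiplicity $m-k+|D\setminus B|=m-j-|B|$. Thus

$$\kappa_{K,J}=\frac1m\sum_{B\subseteq D}(m-j-|B|)\,\beta_{j,B}\,\chi_{K\setminus(J\cup B)}(t_k).$$

Multiply by $N_K$, sum over $K$, and apply (3) with $A=J\cup B$. With $J^c=[m]\setminus J$, this gives

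$$\sum_{K\supseteq J}N_K\kappa_{K,J}=\frac1m\sum_{B\subseteq J^c}|J^c\setminus B|\,\beta_{j,B}=\frac1m\sum_{i\in J^c}W_{j,J^c\setminus\{i\}}(1).$$

Since $1\ge u_{m-1}$, (8) applies. It shows that $\chi_J(u_j)W_{j,J^c\setminus\{i\}}(1)$ is the indicator of $\mathcal R([m]\setminus\{i\})=J$, by the analogue of (2) for $m-1$ tests. Indices $i\in J$ contribute nothing to the right side of (11). This proves (11).

For (12), apply (9) at $r=t_k$ to the set $K$ and to each set $K\setminus\{i\}$ with $i\in K\setminus A$. The left side of (12) becomes $m^{-1}\big[(m-k)+(k-|A|)\big]\chi_{K\setminus A}(t_k)$. $\square$

### 2.3. Condition (D)

Proposition 1 describes a signed coupling of the procedures for $m$ and $m-1$ tests. The following condition makes it a true coupling.

**Definition 1.** Condition **(D)** holds if $(X_1,\dots,X_m)$ has a density $f$ on $(0,1)^m$ that is nonincreasing in each coordinate on $(0,\alpha]$, whatever the values of the other coordinates.

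**Remark 2.** We allow $f$ to take the value $+\infty$, so (D) passes to subfamilies by integration. The non-null *p*-values may be dependent.

**Remark 3.** Independent *p*-values whose c.d.f.s are concave on $[0,\alpha]$ are covered, even if they have atoms at $0$. To see this, redraw each $X_i\le\alpha/m$ uniformly on $(0,\alpha/m)$, and each $X_i>\alpha$ uniformly on $(\alpha,1)$. The new vector satisfies (D). No set $\mathcal R(I)$ changes, and the c.d.f.s do not change on $[\alpha/m,\alpha]$.

**Proposition 2.** *Let $m\ge 2$ and assume (D). For $J\subseteq K\subseteq[m]$ put*

$$q(K,J)=\mathbb E\big[N_K\,\chi_J(u_j)\,\kappa_{K,J}\big],$$

*with the functions of Section 2.2 evaluated at $x=X$. Then $q$ is a probability distribution on pairs $J\subseteq K$. Its first marginal is the law of $\mathcal R([m])$. Its second marginal is the law of the rejection set after a uniformly random hypothesis has been deleted.*

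*If $X_i$ is independent of the other p-values and its c.d.f. satisfies $G_i(\alpha)>0$, then for every $K\ni i$,*

$$\sum_{J:\,i\in J\subseteq K}\frac{q(K,J)}{(m-1)\,G_i(u_{|J|})}=\frac{\mathbb P(\mathcal R([m])=K)}{m\,G_i(t_k)}. \tag{13}$$

**Proof.** *Marginals.* The second marginal is given by (11). The first is given by (12) with $A=\emptyset$, together with (2).

*Identity (13).* The function $G_i$ is concave on $[0,\alpha]$, hence positive on $(0,\alpha]$. If $i\in J$, neither $N_K$ nor $\kappa_{K,J}$ depends on $X_i$. So

$$q(K,J)=G_i(u_j)\,\mathbb E\big[N_K\chi_{J\setminus\{i\}}(u_j)\kappa_{K,J}\big].$$

Divide by $G_i(u_j)$, sum over $J$, and use (12) with $A=\{i\}$. The result is

$$\Big(1-\frac1m\Big)\mathbb E\big[N_K\chi_{K\setminus\{i\}}(t_k)\big]=\Big(1-\frac1m\Big)\frac{\mathbb P(\mathcal R([m])=K)}{G_i(t_k)},$$

which is (13).

*Nonnegativity.* If $D=\emptyset$, then $\kappa_{K,J}=1-k/m\ge0$. If $k=m$, the first term of (10) vanishes and the others are nonnegative by (8), because $t_m=u_{m-1}$.

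Now let $D\ne\emptyset$ and $k\le m-1$. Put $t=t_k$, so that $u_{k-1}<t<u_k\le\alpha$. Let $d=k-j-1$ and $\mathcal P(r)=\mathcal P_{j,d}(r)$, and let $v(r)$ be the volume of $\mathcal P(r)$. By (7) and (8),

$$m\,\kappa_{K,J}=\sum_{i\in D}\Big[\mathbb I\{x_i\le t,\ x_{D\setminus\{i\}}\in\mathcal P(t)\}-(m-k)\,\mathbb I\{t<x_i\le u_k,\ x_{D\setminus\{i\}}\in\mathcal P(x_i)\}\Big]. \tag{14}$$

The factor $N_K\chi_J(u_j)$ is nonnegative and does not depend on $x_D$. We may therefore fix $i\in D$ and all coordinates outside $D$, and compare the integrals of the two terms in the bracket against $f\,dx_D$.

Let $h(y)$ be the value of $f$ at $x_i=t$, $x_{D\setminus\{i\}}=y$. Let $\bar h(r)$ be the average of $h$ over $\mathcal P(r)$. By (D) and Proposition A1(ii) in Appendix A, $\bar h$ is nonincreasing on $[t,u_k]$. Since $f$ is also nonincreasing in $x_i$, the first term in the bracket integrates to at least $t\,v(t)\,\bar h(t)$. The subtracted term integrates to at most

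$$(m-k)\int_t^{u_k}v(r)\,\bar h(r)\,dr\le(m-k)\,\bar h(t)\int_t^{u_k}v(r)\,dr .$$

It remains to show that

$$(m-k)\int_t^{u_k}v(r)\,dr\le t\,v(t). \tag{15}$$

Proposition A1(i) gives

$$v(t)=(t-u_{k-1})(t-u_j)^{d-1},\qquad \int_t^{u_k}v(r)\,dr=\frac{(u_k-t)(t-u_j)^{d}}{k-j}.$$

From the definitions of $t_k$ and $u_k$ we have $(m-k)(u_k-t)=k(t-u_{k-1})$. Hence the left side of (15) equals

$$v(t)\,\frac{k(t-u_j)}{k-j}.$$

This is at most $t\,v(t)$, because $u_j\ge t_j=jt/k$. $\square$

### 2.4. The Reverse Martingale in the Number of Tests

For $1\le n\le m$, let $I_n$ be a uniformly random $n$-element subset of $[m]$, independent of the *p*-values. We can now state the main result.

**Theorem 1.** *Assume (D). There is a Markov chain of random sets*

$$\mathcal R_m\supseteq\mathcal R_{m-1}\supseteq\dots\supseteq\mathcal R_1$$

*with the following properties.*

1. *For each $n$, the set $\mathcal R_n$ has the law of $\mathcal R(I_n)$.*
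2. *If $X_i$ is independent of the other p-values and its c.d.f. satisfies $G_i(\alpha)>0$, then*
$$M_n(i)=\frac{\mathbb I\{i\in\mathcal R_n\}}{n\,G_i(\alpha|\mathcal R_n|/n)},\qquad 1\le n\le m,$$
*is a reverse martingale.*
3. *The false discovery proportions $Q_n$ of the sets $\mathcal R_n$ form a reverse martingale.*

**Remark 4.** For a single random hypothesis it is obvious that $\mathbb EQ_1=\alpha m_0/m$. So part 3 contains the exact FDR identity of [1,2] for distributions that satisfy (D).

**Remark 5.** The chain is not obtained by deleting *p*-values from one data set. If $X_1\in(\alpha/2,\alpha]$ and $X_2>\alpha$, then $\mathcal R(\{1\})=\{1\}$ but $\mathcal R(\{1,2\})=\emptyset$.

**Proof of Theorem 1.** Fix $2\le n\le m$. Apply Proposition 2 to each subfamily $I$ of size $n$, and let $q_n$ be the average over $I$ of the resulting laws. Deleting a uniformly random element of $I_n$ gives a set with the law of $I_{n-1}$. Therefore $q_n$ has the laws of $\mathcal R(I_n)$ and $\mathcal R(I_{n-1})$ as its marginals, and it is supported on nested pairs.

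Let $(\mathcal R_n)$ be the Markov chain in which $(\mathcal R_n,\mathcal R_{n-1})$ has law $q_n$ for each $n$. It is nested and satisfies part 1.

Identity (13) is linear in the joint law, so it is preserved by averaging over $I$. It gives $\mathbb E[M_{n-1}(i)\mid\mathcal R_n]=M_n(i)$ on the event $i\in\mathcal R_n$. Off that event both sides are zero, by nesting. The Markov property now gives part 2.

For a null index, $M_n(i)=\mathbb I\{i\in\mathcal R_n\}/(\alpha|\mathcal R_n|)$. Hence $Q_n=\alpha\sum_{i\text{ null}}M_n(i)$, which proves part 3. $\square$

In the two-group model a random subfamily follows the same model, so the chain extends to all $m$.

**Theorem 2.** *In the two-group model, let $G$ be concave on $[0,\alpha]$. The pairs $(V_m,S_m)$, $m\ge1$, each with its original law, can be realised as a Markov chain in which $V_m$ and $S_m$ are nondecreasing in $m$, and*

$$Q_m\qquad\text{and}\qquad Y_m=\frac{S_m}{m\,G(T_m)}$$

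*are reverse martingales.*

**Proof.** Fix $m\ge2$ and condition on the labels. By Remark 3, Proposition 2 applies. Record the numbers of null and non-null elements in each of the two coupled sets, and average over the labels. This couples $(V_m,S_m)$ with $(V_{m-1},S_{m-1})$ so that $V_{m-1}\le V_m$ and $S_{m-1}\le S_m$.

Summing (13) over the null indices gives $\mathbb E[Q_{m-1}\mid V_m,S_m]=Q_m$. Summing it over the non-null indices gives the same identity for $Y$. The Markov chain with these laws for consecutive pairs has all the stated properties. $\square$

**Corollary 1.** *Consider either the random subfamilies of Theorem 1 or the model of Theorem 2, under the assumptions of that theorem. Let $n\le n'$ be two family sizes.*

1. *For every convex $\varphi:[0,1]\to\mathbb R$, we have $\mathbb E\varphi(Q_{n'})\le\mathbb E\varphi(Q_n)$.*
2. *For all $a,b$, we have $\mathbb P(V_{n'}\ge a,\ S_{n'}\ge b)\ge\mathbb P(V_n\ge a,\ S_n\ge b)$.*
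3. *The rejection probability $\mathbb P(R_n>0)$ of the Simes test is nondecreasing in $n$. When it is positive, the positive FDR $\mathbb E[Q_n\mid R_n>0]$ is nonincreasing in $n$.*

**Proof.** Part 1 is Jensen's inequality. Parts 2 and 3 follow from the nesting and the constancy of $\mathbb EQ_n$. $\square$

**Remark 6.** By conditioning, the corollary also holds for random subfamilies whenever the assumptions of Theorem 1 hold given a latent variable. For example, the labels and effect sizes may have any joint law, provided that the *p*-values are conditionally independent, with uniform nulls and concave c.d.f.s.

### 2.5. Monotone Convergence to the Theoretical Limit of the Power

Put

$$\rho(t)=\frac{t}{G(t)},\qquad 0<t\le\alpha .$$

Condition (M) of [5] says that $\rho$ is increasing with $\rho(0+)=0$. The direction in which the power converges depends on the curvature of $\rho$.

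**Definition 2.** Condition **(C)** holds if $G$ is concave on $[0,\alpha]$ and $\rho$ is strictly increasing and concave on $(0,\alpha]$.

With $Y_n=S_n/(nG(T_n))$ as before, we use the quantity

$$L_n=\frac{S_n}{nT_n}=\frac{\mathbb I\{R_n>0\}-Q_n}{\alpha}.$$

It satisfies

$$L_nT_n=\frac{S_n}{n},\qquad L_n\,\rho(T_n)=Y_n. \tag{16}$$

**Theorem 3.** *Assume (C). Then $S_n/n$ is a reverse submartingale along the chain of Theorem 2. In particular, in the two-group model,*

$$G(\alpha)=\Pi_1\ge\Pi_2\ge\Pi_3\ge\cdots .$$

*In the fixed model, $S_n/n$ is a reverse submartingale along the chain of Theorem 1.*

**Remark 7.** Under (C), split a family from the fixed model at random into batches of prescribed sizes, and test each batch separately. The expected total number of true discoveries does not decrease. The price is that the FDP of each batch is larger in convex order than that of the pooled analysis.

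**Proof of Theorem 3.** In both settings $Y_n$ is a reverse martingale. In the fixed model this is because it is the sum of the $M_n(i)$ over the non-null indices. Since $\mathbb I\{R_{n-1}>0\}\le\mathbb I\{R_n>0\}$ and $Q_n$ is a reverse martingale, we also have

$$\mathbb E[L_{n-1}\mid\mathcal F_n]\le L_n .$$

On the event $R_n=0$ there is nothing to prove. On the event $T_n=t>0$, let $\ell_0+\ell_1r$ be the line through $(t,\rho(t))$ with slope $\ell_1=\rho'(t-)$. By concavity it lies above $\rho$ on $(0,\alpha]$, so $\ell_0\ge\rho(0+)\ge0$.

Moreover $\ell_1>0$. Otherwise $G(t)=tG'(t-)$, and concavity of $G$ would give $G(r)\le rG(t)/t$ for $r<t$. That contradicts the strict increase of $\rho$.

By (16), $Y_{n-1}\le\ell_0L_{n-1}+\ell_1S_{n-1}/(n-1)$. Hence, on the event $T_n=t$,

$$\ell_1\,\mathbb E\Big[\frac{S_{n-1}}{n-1}\,\Big|\,\mathcal F_n\Big]\ \ge\ Y_n-\ell_0L_n\ =\ L_n\big(\rho(t)-\ell_0\big)\ =\ \ell_1\frac{S_n}{n}.$$

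Dividing by $\ell_1$ completes the proof. $\square$

We now compare $\Pi_m$ with its limit. Set

$$\rho_*=\frac{\alpha(1-\gamma)}{1-\alpha\gamma},\qquad\text{so that}\qquad \gamma+\frac{1-\gamma}{\rho_*}=\frac1\alpha .$$

Suppose that $G$ is continuous, that $\rho$ is strictly increasing on $(0,\alpha]$, and that $\rho(0+)<\rho_*$. These assumptions hold under (M). Since $\rho(\alpha)\ge\alpha>\rho_*$, there is a unique $t_*\in(0,\alpha)$ with $\rho(t_*)=\rho_*$. The limiting power is $G(t_*)$ [7,10].

**Theorem 4.** *Make the assumptions of the preceding paragraph, in either the fixed or the two-group model.*

1. *Suppose that some line of positive slope through $(t_*,\rho_*)$ lies on or above $\rho$ on $(0,\alpha]$. This is the case under (C). Then $\Pi_m\ge G(t_*)$ for every $m$.*
2. *Suppose that $G$ is infinitely differentiable near $t_*$ and $\rho'(t_*)>0$. Then there are constants $c_1,c_2,\dots$ such that, for every $N$,*
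$$\Pi_m=G(t_*)+\sum_{l=1}^N\frac{c_l}{m^l}+O(m^{-N-1}).$$
*The first coefficient is*
$$c_1=-\frac{\sigma^2\rho_*^3\,\rho''(t_*)}{2(1-\gamma)^2\,t_*^2\,\rho'(t_*)^3}. \tag{17}$$
*Here $\sigma^2=\gamma t_*(1-t_*)+(1-\gamma)G(t_*)(1-G(t_*))$ in the fixed model, and $\sigma^2=(t_*/\alpha)(1-t_*/\alpha)$ in the two-group model. For large $m$, the sequence $\Pi_m$ is strictly decreasing if $\rho''(t_*)<0$ and strictly increasing if $\rho''(t_*)>0$.*

**Proof.** We drop the index $m$ from the random variables. Write $(z)_p=z(z-1)\cdots(z-p+1)$. Sum (4) over ordered choices of $p$ null and $p'$ non-null indices, where $p+p'\ge1$. This gives

$$\mathbb E\,\frac{(V)_p\,(S)_{p'}}{T^p\,G(T)^{p'}}=\begin{cases}(\gamma m)_p\,((1-\gamma)m)_{p'}&\text{in the fixed model},\\ (m)_{p+p'}\,\gamma^p(1-\gamma)^{p'}&\text{in the two-group model}.\end{cases} \tag{18}$$

In particular $\mathbb EY=1-\gamma$ and $\mathbb EQ=\gamma\alpha$. Hence $\mathbb EL=(1-\gamma)/\rho_*-\mathbb P(R=0)/\alpha$.

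Let $\ell(t)=\ell_0+\ell_1t$ be any line through $(t_*,\rho_*)$, so that $\ell_0/\rho_*=1-\ell_1G(t_*)$. Taking expectations in (16) gives

$$(1-\gamma)\,\ell_1\big(\Pi_m-G(t_*)\big)=\mathbb E\big[L\,(\ell(T)-\rho(T))\big]+\frac{\ell_0}{\alpha}\,\mathbb P(R=0). \tag{19}$$

If $\ell\ge\rho$ on $(0,\alpha]$, then $\ell_0\ge0$ and the right side is nonnegative. This proves part 1. We prove part 2 in three steps.

*Step 1: localisation.* Let $V(t)$ and $S(t)$ count the null and non-null *p*-values that are at most $t$. Put

$$\Delta=\sup_{t\le\alpha}\Big(\Big|\frac{V(t)}m-\gamma t\Big|+\Big|\frac{S(t)}m-(1-\gamma)G(t)\Big|\Big).$$

The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds the probability that the empirical c.d.f. of $n$ i.i.d. variables deviates by more than $\varepsilon$ in supremum norm by $Ce^{-2n\varepsilon^2}$. In the two-group model we apply it to each group after moving the *p*-values of the other group above $\alpha$. In both models it gives $\mathbb P(\Delta>\varepsilon)\le Ce^{-cm\varepsilon^2}$, and so $\mathbb E\Delta^p=O(m^{-p/2})$ for each $p$.

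The threshold $T$ is the largest $t\in[0,\alpha]$ with $(V(t)+S(t))/m\ge t/\alpha$. The continuous function

$$\gamma t+(1-\gamma)G(t)-\frac t\alpha=(1-\gamma)\,t\Big(\frac1{\rho(t)}-\frac1{\rho_*}\Big)$$

vanishes at $t_*$, has negative derivative there, and is negative on $(t_*,\alpha]$. Thus, for a small fixed $\varepsilon$, we have $|T-t_*|\le C\Delta$ on the event $\Omega_m=\{\Delta\le\varepsilon\}$. On the same event the vector

$$Z=(Z_1,Z_2)=\Big(\frac{V}{\gamma mT},\ \frac{S}{(1-\gamma)mG(T)}\Big)$$

satisfies $|Z-(1,1)|\le C\Delta$.

When $R>0$ we have $T\ge\alpha/m$ and $G(T)\ge T/\rho(\alpha)$. So the integrands in (18) and (19) are bounded by powers of $m$, and the complement of $\Omega_m$ contributes exponentially small terms.

On $\Omega_m$, the relation $V+S=mT/\alpha$ reads

$$\gamma Z_1+\frac{(1-\gamma)Z_2}{\rho(T)}=\frac1\alpha . \tag{20}$$

Since $\rho'(t_*)>0$, we can shrink $\varepsilon$ so that $T=\tau(Z)$ on $\Omega_m$. Here $\tau$ is a fixed smooth function on a closed disc around $(1,1)$ that contains $Z$, and $\tau$ takes values where $G$ is smooth and positive.

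*Step 2: existence of the expansion.* We claim that for every $N\ge-1$ and every smooth $h$ on this disc, $\mathbb E[h(Z);\Omega_m]$ is a polynomial in $1/m$ of degree at most $N$, up to an error $O(m^{-N-1})$. For $N=-1$ this says only that it is bounded.

Assume the claim for $N-1$. The Taylor remainder of $h$ beyond degree $2N+1$ at $(1,1)$ is $O(\Delta^{2N+2})$, whose mean is $O(m^{-N-1})$. So it suffices to treat the monomials $Z_1^pZ_2^{p'}$. The constant monomial is trivial.

For the others, divide (18) by $(\gamma m)^p((1-\gamma)m)^{p'}$. The right side becomes a polynomial in $1/m$. On $\Omega_m$ the integrand becomes

$$\prod_{i=0}^{p-1}\Big(Z_1-\frac{i}{\gamma m\,\tau(Z)}\Big)\prod_{i=0}^{p'-1}\Big(Z_2-\frac{i}{(1-\gamma)m\,G(\tau(Z))}\Big)=Z_1^pZ_2^{p'}+\sum_{l\ge1}\frac{h_l(Z)}{m^{l}},$$

where the sum is finite and the $h_l$ are smooth and independent of $m$. The induction hypothesis expands the mean of this sum with error $O(m^{-N-1})$. This proves the claim. The choice $h(z)=z_2G(\tau(z))$ gives the expansion of $\Pi_m$.

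*Step 3: the first coefficient.* Put $U=\gamma(Z_1-1)+(1-\gamma)(Z_2-1)/\rho_*$. From (18) with $p+p'\le2$ we have $\mathbb EZ_1=\mathbb EZ_2=1$ and

$$m\operatorname{Var}Z_1\to\frac1{\gamma t_*}-\eta_1,\qquad m\operatorname{Var}Z_2\to\frac1{(1-\gamma)G(t_*)}-\eta_2,\qquad m\operatorname{Cov}(Z_1,Z_2)=-\eta_3 .$$

Here $(\eta_1,\eta_2,\eta_3)$ is $(1/\gamma,\,1/(1-\gamma),\,0)$ in the fixed model and $(1,1,1)$ in the two-group model. In both cases it follows that $m\,\mathbb EU^2\to\sigma^2/t_*^2$.

By (20), on $\Omega_m$,

$$U=(1-\gamma)Z_2\Big(\frac1{\rho_*}-\frac1{\rho(T)}\Big)=\frac{(1-\gamma)\rho'(t_*)}{\rho_*^2}\,(T-t_*)+O(\Delta^2).$$

Therefore

$$m\,\mathbb E(T-t_*)^2\to\frac{\sigma^2\rho_*^4}{(1-\gamma)^2\,t_*^2\,\rho'(t_*)^2}.$$

Now take for $\ell$ in (19) the tangent to $\rho$ at $t_*$. On $\Omega_m$ we have $R>0$ and

$$L\,(\ell(T)-\rho(T))=-\frac{(1-\gamma)\,\rho''(t_*)}{2\rho_*}\,(T-t_*)^2+O(\Delta^3).$$

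This gives (17).

Finally, let $m$ and $m+s$ be consecutive admissible sizes, so that $s$ is a constant. The expansion with $N=2$ gives $\Pi_m-\Pi_{m+s}=c_1s/m^2+O(m^{-3})$. This proves the last assertion. $\square$

**Corollary 2.** *Let $G$ be a continuous, strictly concave c.d.f. on $[0,1]$ with $G(0)=0$, infinitely differentiable on $(0,1)$. In the two-group model, $\Pi_m$ is nonincreasing in $m\geq 1$ for all $\alpha,\gamma\in(0,1)$ if and only if $t/G(t)$ is concave on $(0,1)$.*

**Proof.** Strict concavity gives $\rho'>0$ and $\rho<1$ on $(0,1)$. If $\rho$ is concave, then (C) holds for every $\alpha$ and Theorem 3 applies.

Otherwise $\rho''(t_0)>0$ for some $t_0\in(0,1)$. Choose $\alpha\in(\rho(t_0),1)$. As $\gamma$ runs over $(0,1)$, the value $\rho_*$ runs over $(0,\alpha)$, so some $\gamma$ gives $t_*=t_0$. By Theorem 4, $\Pi_m$ is then strictly increasing for large $m$. $\square$

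## 3. Workflow

The results can be used to plan a study with independent *p*-values and a continuous, concave $G$.

1. Check (C) from Proposition 3 or from formula (21) below.
2. If $\rho(0+)<\rho_*$, solve $\rho(t_*)=\rho_*$. Under (C), the value $G(t_*)$ is a lower bound for the expected power in both models, whatever the number of tests turns out to be.
3. In the two-group model, choose an $n$ for which the law of $(V_n,S_n)$ can be computed from the exact formulas of [8].
4. For every $m\ge n$ in that model, Corollary 1 and Markov's inequality give
$$\mathbb P(S_m\ge k)\ge\mathbb P(S_n\ge k),\qquad \mathbb P(Q_m\ge y)\le\inf_{x<y}\frac{\mathbb E(Q_n-x)_+}{y-x}.$$
These two bounds need only the concavity of $G$. Under the assumptions of step 2 we also have $G(t_*)\le\Pi_m\le\Pi_n$.

## 4. Results

We now apply the theorems to specific distributions. If $G$ has a positive differentiable density $g$, then

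$$\rho''=\frac{g}{G^2}\Big[-\frac{tg'}{g}-2\Big(1-\frac{tg}{G}\Big)\Big]. \tag{21}$$

**Proposition 3.** *Condition (C) holds in each of the following cases.*

1. *$G$ is the Beta c.d.f. $B(a,b)$ with $0<a<1\le b$, and $\alpha\le(1-a)/(b-a)$.*
2. *The p-value comes from a one-sided $z$-test with mean shift $\mu\in(0,4]$, and $\alpha\le0.05$.*
3. *The p-value comes from a two-sided $z$-test whose statistic is $N(0,s^2)$ under the alternative, with $s>1$, and $\alpha\in(0,1)$ is arbitrary.*
4. *$G$ is a mixture of c.d.f.s that satisfy (C) at the given $\alpha$.*

**Remark 8.** Cases 3 and 4 together cover two-sided $z$-tests whose nonzero effects are drawn from any scale mixture of centred normal laws. The Laplace and Student laws are examples.

**Proof of Proposition 3.** In cases 1–3 the density is strictly decreasing, so only the sign of (21) has to be checked.

In case 1, $-tg'/g=1-a+(b-1)t/(1-t)$ and $tg/G\le a$. So $\rho''\le0$ for $t\le(1-a)/(b-a)$, strictly so when the inequality on $t$ is strict.

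Let $\lambda=\phi/(1-\Phi)$ be the normal hazard rate, which is convex [12]. In case 2 put $t=1-\Phi(z)$. Then $-tg'/g=\mu/\lambda(z)$ and $tg/G=\lambda(z-\mu)/\lambda(z)$. The required inequality is

$$\mu\le2\big(\lambda(z)-\lambda(z-\mu)\big). \tag{22}$$

The right side is increasing in $z$, concave in $\mu$, and zero at $\mu=0$. So it suffices to check $\mu=4$ and $z=\Phi^{-1}(0.95)$. There $\lambda(z)>2.06$ and $\lambda(z-4)<0.03$, and (22) holds.

In case 3 put $t=2(1-\Phi(z))$ with $z>0$. The required inequality is

$$z(1-s^{-2})\le2\big(\lambda(z)-\lambda(z/s)/s\big).$$

The quantity $e(z)=z(\lambda(z)-z)$ is the mean of the density proportional to $\exp(-y-y^2/(2z^2))$ on $y>0$. These densities increase with $z$ in likelihood ratio order, so $e$ is increasing. Hence

$$\lambda(z)-\lambda(z/s)/s=z(1-s^{-2})+\frac{e(z)-e(z/s)}{z}\ge z(1-s^{-2}),$$

which is more than we need.

In case 4, $G$ is concave and $\rho=(\int\rho_\theta^{-1}\,\nu(d\theta))^{-1}$ is a weighted harmonic mean of the functions $\rho_\theta$ of the components. The harmonic mean is increasing and concave in its arguments. So $\rho$ is strictly increasing and concave. $\square$

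Inequality (22) fails when $\mu>2\lambda(z)$. Thus, by Theorem 4, there are one-sided $z$-tests for which the asymptotic formula overstates the expected power for all large $m$.

Table 1 lists the five settings studied in [5], with $\alpha=0.05$. Put $t^\circ=(1-a)/(b-a)$. In every row $t_*\le\rho_*<t^\circ$, so $\rho''(t_*)<0$. The expected power is therefore strictly decreasing for large $m$ in both models.

**Table 1.** The Beta alternatives considered in [5].

| Setting in [5] | $G$ | $\gamma$ | $\rho_*$ | $t^\circ$ | (C) follows from Proposition 3 |
|---|---|---|---|---|---|
| Table 1 | $B(0.1,100)$ | 0.9 | 1/191 | 1/111 | no |
| Table 2 | $B(0.25,2)$ | 0.9 | 1/191 | 3/7 | yes |
| Table 3 | $B(0.1,2)$ | 0.9 | 1/191 | 9/19 | yes |
| Table 4 | $B(0.1,10)$ | 0.9 | 1/191 | 1/11 | yes |
| Figure 1 | $B(0.5,100)$ | 0.98 | 1/951 | 1/199 | no |

The last row is the simulation in which the decrease was observed. There $G(t_*)\approx0.132$ and $G(t^\circ)\approx0.68$. The function $\rho$ is concave on $(0,t^\circ]$, and for $t\ge t^\circ$,

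$$\rho'(t)\le\frac1{G(t^\circ)}<\frac1{2G(t_*)}\le\rho'(t_*).$$

So the tangent at $t_*$ lies above $\rho$ on $(0,\alpha]$. By Theorem 4, the expected power in that simulation is at least its limit for every admissible $m$. Formula (17) gives $c_1\approx44$, so the excess is about $44/m$ for large $m$.

Two examples mark the limits of the coupling.

**Example 1 (condition (M) is not enough).** Let the *p*-values be i.i.d. with the piecewise linear c.d.f. $G$ through

$$(0,0),\quad(\alpha/2,1/2),\quad(2\alpha/3,1/2),\quad(\alpha,3/4),\quad(1,1).$$

Then $G(t)/t$ is nonincreasing on $(0,\alpha]$. The values of $G$ at the critical values are $(1/2,3/4)$ for $m=2$ and $(1/3,1/2,3/4)$ for $m=3$. A direct count gives

$$\mathbb P(R_2=0)=\frac{12}{64}<\frac{13}{64}=\mathbb P(R_3=0).$$

So no nested coupling exists. For small $\varepsilon>0$ the strict inequality persists for $(1-\varepsilon)G(t)+\varepsilon\sqrt t$, which satisfies (M).

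**Example 2 (the subfamily cannot be stratified).** Take the fixed model with $\gamma=1/2$ and $G(t)=t$. By (18), $\mathbb EQ_m=\alpha/2$ and $\mathbb E[Q_m(1-Q_m)]=\alpha^2/4$ for every even $m$. Hence $Q_2$ and $Q_4$ have the same mean and variance. Their laws differ, since only $Q_4$ can equal $1/3$. Two different laws with the same variance cannot be comparable in convex order. So part 1 of Corollary 1 can fail if the subfamily is forced to keep the exact proportion of nulls.

## 5. Discussion

### 5.1. Related Work

The limit of the BH threshold and power was found by Genovese and Wasserman [10], and studied under weaker assumptions by Ferreira and Zwinderman [7]. Fluctuations around it are described by the central limit theorems of Neuvial [13] and Izmirlian [14], by Chi's law of the iterated logarithm [15], and by the exponential bounds of [5]. Paper [14] also contains a lower bound for the expected power that depends on $m$. None of these results orders the laws at two finite sizes. The question that we address comes from Section 4 and Figure 1 of [5].

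Exact formulas at fixed $m$ were obtained by Finner and Roters [16] for uniform *p*-values and by Roquain and Villers [8] for the two-group model. Our identities (4) and (18) belong to this line of work and to [7]. The idea of representing non-crossing probabilities by Appell-type families is taken from Denuit, Lefèvre and Picard [9]. To our knowledge, the signed coupling (10) and its positivity are new.

Storey, Taylor and Siegmund [17] proved FDR control with a reverse martingale whose time parameter is the threshold, for a fixed family. The time parameter of ours is the size of the family, and the martingale lives on a coupling that has to be constructed.

Earlier comparison theorems also keep the family fixed and vary something else. Zeisel, Zuk and Domany [18] compare procedures under a nonincreasing alternative density. Roquain and Villers [8] vary the alternative distribution. Li, Zhen and Deng [19] vary the dependence among the *p*-values, using a convexity property of non-crossing probabilities.

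### 5.2. Considerations about Our Work

Theorems 1 and 2 hold at every size and every level. They need no smoothness, and no assumption that the limiting power is positive. For example, in the two-group model with concave $G$ below the critical level, Chi [15, Theorem 2.1] found a nondegenerate limit law for $R_m$. Theorem 2 shows that this law is a stochastic upper bound for every finite $m$.

The main restriction is that the null *p*-values are exactly uniform and independent of the others. Dependent labels and effect sizes are allowed by Remark 6, but correlated noise is not covered. The results on power also assume a common alternative c.d.f., which may be a mixture.

One part of the observation in [5] remains open. In the fixed model, under (C) and the other assumptions of Theorem 4, we do not know whether $\Pi_m$ decreases at every admissible step. We have shown that it stays at or above its limit for all $m$, and that it decreases for large $m$ when $G$ is smooth and $\rho''(t_*)<0$. Example 2 shows that a proof for all $m$ cannot simply reproduce the martingale of Theorem 1 with exact proportions.

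## Abbreviations

- BH: Benjamini–Hochberg
- FDP: False Discovery Proportion
- FDR: False Discovery Rate

## Appendix A. Volumes and Averages over the Non-Crossing Region

The volume formula below is classical; see [16, Lemma 2.1] and [8, Equation (7)]. The second statement is a monotonicity property of the kind familiar from total positivity. We prove both for completeness.

**Proposition A1.** *Let $u_l=l\delta$ with $\delta>0$, and let $j,d\ge0$.*

*(i) For $r>u_{j+d}$, the volume of $\mathcal P_{j,d}(r)$ is*

$$v_d(r)=(r-u_{j+d})(r-u_j)^{d-1}.$$

*These polynomials satisfy $v_{d+1}'=(d+1)v_d$ and $v_{d+1}(u_{j+d+1})=0$.*

*(ii) Let $h:(0,r_0]^d\to[0,\infty]$ be measurable and nonincreasing in each coordinate. Then the average of $h$ over $\mathcal P_{j,d}(r)$ is nonincreasing in $r\in(u_{j+d},r_0]$.*

**Proof.** The formula gives $v_0=1$, and the two relations in (i) follow by differentiation and substitution. For $d\ge1$, a point belongs to $\mathcal P_{j,d}(r)$ exactly when its largest coordinate $s$ lies in $(u_{j+d},r]$ and the remaining coordinates lie in $\mathcal P_{j,d-1}(s)$. By induction its volume is

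$$d\int_{u_{j+d}}^rv_{d-1}(s)\,ds=v_d(r).$$

We prove (ii) by induction on $d$, the case $d=0$ being trivial. The region is symmetric, so we may replace $h$ by its symmetrisation, which is still nonincreasing.

Draw a point uniformly from $\mathcal P_{j,d}(r)$. Its largest coordinate has density proportional to $v_{d-1}$ on $(u_{j+d},r]$. Given that this coordinate equals $s$, the conditional mean of $h$ is the average $\psi(s)$ of $h(\cdot,s)$ over $\mathcal P_{j,d-1}(s)$.

For $s<s'$ we have $h(\cdot,s')\le h(\cdot,s)$. By the induction hypothesis, the average of $h(\cdot,s)$ over $\mathcal P_{j,d-1}(s')$ is at most $\psi(s)$. Hence $\psi$ is nonincreasing. The average of $h$ over $\mathcal P_{j,d}(r)$ equals

$$\frac{\int_{u_{j+d}}^r\psi(s)\,v_{d-1}(s)\,ds}{\int_{u_{j+d}}^rv_{d-1}(s)\,ds},$$

which is therefore nonincreasing in $r$. $\square$
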